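# Efficient Treatment Effect Estimation in Adaptive Trials with Unspecified Interim Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-stage trial, the propensity score used for randomization can be revised at each interim analysis. Zhang, Zhang and Liu (2025) allow any revision rule under which the propensity scores converge, and find the best estimator in a class that gives each stage a scalar weight. Its variance generally exceeds the semiparametric bound. Estimators that pool the stages are known to attain the bound only under further restrictions on the rule. We determine what is attainable without such restrictions. For every $\epsilon>0$, we construct an estimator that is asymptotically normal under every convergent rule, with variance at most $1+\epsilon$ times the bound. It needs only finite outcome variances and propensity scores bounded away from 0 and 1. With a continuous covariate, the factor cannot be reduced to 1: an estimator that is efficient under all non-adaptive designs loses root-$n$ consistency under some convergent rule. For bounded, non-degenerate outcomes, we show that the bound can be attained exactly on a given set of limiting designs if and only if the local Gaussian width of the set vanishes. For Hölder balls in $d$ dimensions, this means smoothness greater than $d/2$.

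## 1 Introduction

The precision of a randomized trial depends on how treatment is allocated among patients with different baseline covariates. The best allocation involves conditional outcome variances, about which little may be known at the outset. It is therefore attractive to learn the allocation at interim analyses.

Zhang, Zhang and Liu (2025), hereafter ZZL, give an analysis for such trials that asks very little of the interim rule. The propensity score for each stage may depend on earlier data in any way, as long as it converges to some limit. Their main result (Theorem 2, with its covariate-dependent version, Theorem S2) establishes asymptotic normality and optimality within a class of augmented estimators. The optimal member amounts to an inverse-variance weighted average of stage-specific estimators.

The benchmark for general estimators is lower. It is the information bound of Hahn (1998), evaluated at the propensity score averaged over stages (Armstrong, 2022; Li and Simchi-Levi, 2026). Weighting each patient by the current propensity score attains it when the scores share one limit (Kato et al., 2020; Cook et al., 2024). Otherwise the stages generally have to be pooled, and the available results restrict the design. Hahn et al. (2011) use finitely many strata. Li and Owen (2024) allow continuous covariates, but run the adaptation separately within folds, and require rates $O_p(n^{-1/4})$ for the propensity scores and $o_p(n^{-1/4})$ for the nuisance estimates. Zhang and van der Laan (2025) require no rates, but place the random propensity scores and regression estimates in classes with finite sup-norm entropy integrals. Shen et al. (2026) treat stable designs in linear sieve models under a remainder condition.

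The loss from not pooling can be appreciable. Consider a constant mean difference, conditional variances 4 and 1 in the two arms, and two equal stages, the first with 1:1 allocation. Without adaptation the asymptotic variance is 10. With the ZZL estimator, no second-stage allocation brings it below $180/19\approx9.47$. Assigning treatment with probability $5/6$ in stage 2 and pooling gives 9, nearly twice the gain.

This article asks how much of that gain survives when the interim rule is left unspecified. There are three answers.

1. The bound can be approached within any factor $1+\epsilon$, simultaneously for all populations and all convergent rules (Theorem 1). No rate, smoothness condition, entropy condition or splitting of the design is needed.
2. The same estimator can be made exactly efficient on any prescribed set of limiting designs whose local Gaussian width vanishes (Theorem 2). Only the limit has to belong to the set.
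3. The width condition is necessary for every estimator (Theorem 3 and Corollary 1). In particular, with a continuous covariate, the usual pooled estimator is invalid under some convergent rules.

Appendix A extends the second result to patient-by-patient adaptation. Proofs are in Appendix B.

## 2 Preliminaries

A patient has covariates $W\in\mathbb R^d$ with law $Q$, and potential outcomes $Y(1),Y(0)$ with finite second moments. For $a=0,1$, write
$$\mu_a=E\{Y(a)\},\qquad m_a(W)=E\{Y(a)\mid W\},\qquad v_a(W)=\operatorname{var}\{Y(a)\mid W\}.$$
The estimand is $\delta=g(\mu_1)-g(\mu_0)$. Here $g$ has a continuous positive derivative on an open interval containing all means under consideration. Put $\gamma_1=g'(\mu_1)$, $\gamma_0=-g'(\mu_0)$ and $\nu=\sum_a\gamma_a(m_a-\mu_a)$. We write $Qb=\int b\,dQ$ and $\|b\|^2=Qb^2$. For a random function $b$, only its argument is integrated.

Fix $\kappa\in(0,1/2)$, and let $\mathcal P$ be the set of Borel functions $p:\mathbb R^d\to[\kappa,1-\kappa]$. Write $p(1|w)=p(w)$, $p(0|w)=1-p(w)$ and $h_p(a,w)=1/p(a|w)$. Suppose $O=(W,A,Y)$ is observed with propensity score $p$ and $Y=Y(A)$. The efficient influence function for $\delta$ and its variance are
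$$\psi_p(O)=\gamma_Ah_p(A,W)\{Y-m_A(W)\}+\nu(W),\qquad V(p)=\sum_a\gamma_a^2Q\{h_p(a,\cdot)v_a\}+Q\nu^2 .$$
We exclude the trivial case $V(p)=0$.

Let $G$ be the centered Gaussian process on $L_2(Q)$ with $E\{G(b)G(b')\}=Q(bb')$. The Gaussian width of a set $S$ is
$$\mathcal W(S)=\sup_{F\subset S\text{ finite}}E\max_{b\in F}G(b).$$
Let $\mathcal C\subset\mathcal P$, and let $q$ belong to its $L_2(Q)$ closure $\overline{\mathcal C}$. The *local Gaussian width* of $\mathcal C$ at $q$ is
$$\omega(\mathcal C,q)=\lim_{\rho\downarrow0}\mathcal W\big(\{c\in\mathcal C:\|c-q\|<\rho\}\big)\in[0,\infty].$$
Replacing $\mathcal C$ by a countable dense subset does not change it.

## 3 Adaptive Design

The trial has $k\ge2$ stages, with non-random sizes $n_s$ and total size $n$, where $n_s/n\to t_s>0$. Patients are independent draws from the population. Patient $i$ of stage $s$ receives $A_{si}=I\{U_{si}\le p_s(W_{si})\}$, where the $U_{si}$ are independent uniform variables, and yields $O_{si}=(W_{si},A_{si},Y_{si})$.

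The function $p_1\in\mathcal P$ is fixed. Each later $p_s\in\mathcal P$ is an arbitrary measurable function of the history $\mathcal G_s$ preceding stage $s$. A design, meaning a sequence of such rules indexed by $n$, is *convergent* if
$$\|p_s-q_s\|=o_p(1),\qquad s=1,\dots,k,\tag{1}$$
for some unknown, non-random $q_s\in\mathcal P$. This is the setting of ZZL, except that we make positivity uniform through $\kappa$. Some positivity condition is needed there as well, for the limiting variance to be finite. Define
$$\bar p=\sum_s(n_s/n)p_s,\qquad q=\sum_st_sq_s .$$

An estimator $T_n$ may use the data and the realized functions $p_1,\dots,p_k$, but not the rule that produced them. It is *efficient* under a convergent design if
$$\sqrt n(T_n-\delta)=n^{-1/2}\sum_{s,i}\psi_q(O_{si})+o_p(1),\tag{2}$$
in which case its limit law is $N(0,V(q))$.

With consistent outcome regressions, the ZZL estimator has asymptotic variance $\{\sum_st_s/V(q_s)\}^{-1}$ on this scale. This is at least $V(q)$ (Li and Owen, 2024), and the ratio can be arbitrarily large. For example, it equals $1/\{4\kappa(1-\kappa)\}$ for two equal stages with $\gamma_a^2v_a\equiv1$, $\nu\equiv0$, $q_1\equiv\kappa$ and $q_2\equiv1-\kappa$.

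## 4 Treatment Effect Estimation

Set aside $\ell$ patients from stage 1, where $\ell\to\infty$ and $\ell/n\to0$, and use them to fit regressions $\hat m_a\in L_2(Q)$. In this section and its proofs, $n$, $n_1$ and $\bar p$ refer to the remaining patients, and $\mathcal G_1$ contains the training data. This relabeling affects neither (1) nor (2).

We assume that $\|\hat m_a-m_a^*\|=o_p(1)$ for some $m_a^*\in L_2(Q)$. One can always arrange that $m^*=m$. Indeed, averaging outcomes within cubes of side $z\to0$, with $\ell z^d\to\infty$, is $L_2$-consistent for every population with finite second moments (Györfi et al., 2002, Chapter 4).

Pooling gives every residual the weight $h_{\bar p}(A,W)$. The difficulty is that $\bar p$ depends on the residuals being weighted. We will replace $h_{\bar p}$ by a more stable function, and use the last stage to remove the resulting bias.

Let $\mathcal H$ be the set of Borel functions $f:\{0,1\}\times\mathbb R^d\to[0,1/\kappa]$. For $f\in\mathcal H$, define stage-specific weights
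$$f_s=f\quad(s<k),\qquad f_k(a,w)=f(a,w)+\frac{1-\bar p(a|w)f(a,w)}{(n_k/n)\,p_k(a|w)} .$$
For non-random $f$, each $f_s$ is known before stage $s$ begins. Moreover,
$$\sum_s(n_s/n)\,p_s(a|w)f_s(a,w)=1\qquad\text{for all }a,w.\tag{3}$$
Related adaptive weights appear in Hadad et al. (2021) and Zhan et al. (2021). Let $X_{si}(f)$ be the vector with components
$$\hat m_a(W_{si})+I(A_{si}=a)f_s(a,W_{si})\{Y_{si}-\hat m_a(W_{si})\},\qquad a=0,1,$$
and set
$$\hat\mu(f)=\frac1n\sum_{s,i}X_{si}(f),\qquad \hat\delta(f)=g\{\hat\mu_1(f)\}-g\{\hat\mu_0(f)\},$$
$$\hat\sigma^2(f)=\sum_s\frac{n_s}{n}\widehat{\operatorname{var}}_s\{\hat\gamma^\top X_{si}(f)\}.$$
Here $\widehat{\operatorname{var}}_s$ is the sample variance in stage $s$. The vector $\hat\gamma$ is any consistent estimate of $\gamma$, such as the one based on $\hat\mu(h_{1/2})$. By (3), $\hat\mu(f)$ is unbiased given the training data, for every non-random $f$.

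The weight function is chosen using the following ingredients, all fixed in advance:

- a tolerance $\epsilon>0$, and integers $J=J_n\to\infty$ with $J^6/n\to0$;
- a sequence $r_1,r_2,\dots$ in $\mathcal P$ that is $L_2(Q)$-dense in $\mathcal P$ for every $Q$, such as the rational step functions on rational boxes, clipped to $[\kappa,1-\kappa]$;
- an optional countable set $\mathcal C=\{c_1,c_2,\dots\}\subset\mathcal P$ of designs at which exact efficiency is wanted, with repetitions allowed.

Let $\phi(x)=\min\{1,(3-x)_+\}$. Consider a finite list of numbers $u_j\in[0,1]$, at least one of which equals 1. Its *first-success weights* are $\lambda_j=u_j\prod_{l<j}(1-u_l)$, and they sum to 1.

**Step 1** (omitted if $\mathcal C$ is empty). For $1\le j\le J$, compute
$$\hat D_j=\frac1{n_k}\sum_i\{\bar p(W_{ki})-c_j(W_{ki})\}^2,\qquad \hat\Delta=\min_{j\le J}\hat D_j+\frac1J .$$
Let $f^{(0)}=\sum_j\lambda_jh_{c_j}$, using the first-success weights of $u_j=\phi(\hat D_j/\hat\Delta)$.

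**Step 2.** Put $f^{(j)}=h_{r_j}$ for $1\le j\le J$, and $\hat\sigma_{\min}^2=\min_{1\le j\le J}\hat\sigma^2(f^{(j)})$. Let $\hat f$ be the average of $f^{(0)},f^{(1)},\dots,f^{(J)}$ under the first-success weights of
$$u_j=\phi\left[\frac3\epsilon\left\{\frac{\hat\sigma^2(f^{(j)})}{\hat\sigma^2_{\min}}-1\right\}\right].$$

The proposed estimator is $\hat\delta=\hat\delta(\hat f)$. It may be defined arbitrarily on the event, of vanishing probability, that these expressions are undefined.

Step 2 favors the earliest candidates that are nearly best. This confines the choice to a finite set in the limit. The tolerance in Step 1, proportional to the distance from $\mathcal C$, is borrowed from the extension theorem of Dugundji (1951).

**Theorem 1.** *Consider any convergent design. Suppose $\mathcal C$ is empty or, more generally, $q\notin\overline{\mathcal C}$. Then there is a constant $\sigma^2\ge V(q)$ such that*
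$$\sqrt n(\hat\delta-\delta)\xrightarrow{d}N(0,\sigma^2),\qquad \hat\sigma^2(\hat f)\xrightarrow{p}\sigma^2 .$$
*If $m^*=m$, then $\sigma^2\le(1+\epsilon)V(q)$.*

Thus Wald intervals are asymptotically valid even when the outcome regression is misspecified. The next result covers the limits targeted in Step 1.

**Theorem 2.** *Consider a convergent design with $q\in\overline{\mathcal C}$, and assume one of the following.*

**(G)** *$\omega(\mathcal C,q)=0$, and $E\{|Y(a)|^3\mid W\}$ and $|\hat m_a|$ are bounded by a constant for $a=0,1$.*

**(R)** *$J^3\|\bar p-q^{(n)}\|=o_p(1)$ for some non-random $q^{(n)}\in\mathcal P$.*

*Then the conclusions of Theorem 1 hold. If $m^*=m$, then $\hat\delta$ is efficient and $\sigma^2=V(q)$.*

*Remark 1.* Condition (G) concerns only the limit. The realized propensity scores may be arbitrarily irregular and may converge arbitrarily slowly. Condition (R) is available when some rate is known for the fluctuations of $\bar p$, since $J$ can grow as slowly as desired.

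The ZZL estimator could still have the smaller variance, for instance if all $q_s$ coincide or $m^*\ne m$. One more step removes this possibility.

Let $\tilde X_{si}$ be $X_{si}$ with $f_s$ replaced by $h_{p_s}$. Let $\tilde\delta_s$ be the estimate of $\delta$ obtained from the average of $\tilde X_{si}$ over stage $s$. Set $\tilde\delta=\sum_s\hat\eta_s\tilde\delta_s$, with normalized weights $\hat\eta_s\propto n_s/\widehat{\operatorname{var}}_s(\hat\gamma^\top\tilde X_{si})$. This has the same first-order expansion as the optimized ZZL estimator with regression limit $m^*$. Let $\hat\alpha\in[0,1]$ minimize
$$\sum_s\frac{n_s}n\widehat{\operatorname{var}}_s\left[\hat\gamma^\top\left\{\alpha X_{si}(\hat f)+(1-\alpha)\frac{n\hat\eta_s}{n_s}\tilde X_{si}\right\}\right].\tag{4}$$

**Proposition 1.** *Under the conditions of Theorem 1 or 2, $\sqrt n\{\hat\alpha\hat\delta+(1-\hat\alpha)\tilde\delta-\delta\}$ has a centered normal limit. Its variance is at most the smaller of the asymptotic variances of $\hat\delta$ and $\tilde\delta$, and is consistently estimated by the minimum of (4).*

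## 5 Limits of Efficiency

We now show that neither the tolerance in Theorem 1 nor the width condition in (G) can be removed by using a different estimator. Fix $p_1$ and the stage sizes. The possible limiting average propensity scores form the set
$$\mathcal A=\{t_1p_1+(1-t_1)p:p\in\mathcal P\}.$$
For $c\in\mathcal A$, the *fixed design* $c$ uses $(c-t_1p_1)/(1-t_1)$ in every stage after the first.

**Theorem 3.** *Let $P$ be a population with $v_0+v_1$ bounded away from zero. Let $\mathcal C\subset\mathcal A$ be countable, and suppose that $\omega(\mathcal C,q)>0$ at some $q\in\overline{\mathcal C}$. Let $T_n$ be any estimator.*

*(a) Suppose $T_n$ is efficient at $P$ under each fixed design $c\in\mathcal C$. Then there is a convergent design, with one adaptation and limiting average $q$, under which*
$$\sqrt n(T_n-\delta)\xrightarrow{d}N(\beta,V(q))\qquad\text{for some }\beta\in(0,\infty].$$
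*Here $\beta=\infty$ means divergence to $+\infty$ in probability, and it occurs if $\omega(\mathcal C,q)=\infty$.*

*(b) Let $\mathcal N$ consist of the populations whose covariate law and conditional outcome laws have densities in $[1/2,3/2]$ relative to those of $P$. Suppose only that $\sqrt n(T_n-\delta)\xrightarrow{d}N(0,V(c))$ for every population in $\mathcal N$ and every fixed design $c\in\mathcal C$. Then the conclusion of (a) holds along a subsequence, for some population in $\mathcal N$.*

The rule in (a) chooses, among many designs near $q$, the one whose weights align best with the stage 1 residuals. Selection bias of this kind is familiar in adaptive data analysis (Russo and Zou, 2016). The theorem shows that efficiency under fixed designs forces an estimator to incur it.

Theorems 1–3 combine into a characterization. Fix $Q$, and let $\mathcal M$ consist of all populations such that:

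- the outcomes lie in $[0,1]$;
- $v_0$ and $v_1$ are bounded away from zero;
- the covariate law has a density relative to $Q$ that is bounded above and away from zero.

**Corollary 1.** *For any nonempty $\mathcal C\subset\mathcal A$, the following are equivalent.*

*(i) There is an estimator for which $\sqrt n(T_n-\delta)$ has a centered normal limit under every population in $\mathcal M$ and every convergent design, with variance $V(q)$ whenever $q\in\mathcal C$.*

*(ii) $\omega(\mathcal C,q)=0$ for every $q\in\overline{\mathcal C}$.*

*When they hold, the estimator can also be given variance at most $(1+\epsilon)V(q)$ for all other $q$.*

**Corollary 2.** *(a) For $\mathcal C=\mathcal A$, statement (i) holds if and only if $Q$ is discrete and $\sum_wQ(\{w\})^{1/2}<\infty$. Otherwise $\omega(\mathcal A,q)=\infty$ at every $q\in\mathcal A$.*

*(b) Let $Q$ be uniform on $[0,1]^d$, let $p_1\equiv1/2$, and let $\mathcal C=\{c\in\mathcal A:\|c-1/2\|_{C^\alpha}\le1\}$, where $\|\cdot\|_{C^\alpha}$ is the Hölder norm of order $\alpha>0$. Then (i) holds if and only if $\alpha>d/2$.*

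*Remark 2.* When $m^*=m$, the pooled estimator $\hat\delta(h_{\bar p})$ is efficient under every fixed design, by Lemma 1 below. With a continuous covariate, it therefore fails to be root-$n$ consistent under some convergent design. The same is true of any other estimator that is efficient under all fixed designs.

*Remark 3.* The summability condition in Corollary 2(a) is that of the Borisov–Durst theorem (Dudley, 2014). In general, (ii) is a local form of the pregaussian property and does not require a Donsker class. Radulović and Wegkamp (2000) exploit a similar distinction for smoothed empirical processes.

## 6 Discussion

With a continuous covariate and an unspecified convergent rule, the best efficiency ratio that can be guaranteed over all designs has infimum 1, and the infimum is not attained. Exact efficiency requires some further information, either about the limit or about the rule. Corollary 1 says exactly what information about the limit is enough.

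The limits proved here are pointwise in the population and the design. Finite-sample behavior will depend on $\ell$, $J$ and the ordering of the candidates, and we have not studied it numerically. We require positivity in each stage, whereas Zhang and van der Laan (2025) require it only on average. Finally, Theorem 3 does not apply to an analysis tailored to one known interim rule.

## Appendix A: Extension to Fully Sequential Designs

Suppose now that patient $i=1,\dots,n$ is randomized with a propensity score $p_i\in\mathcal P$ determined by the preceding history $\mathcal F_{i-1}$. The regressions are $\mathcal F_0$-measurable. We assume only that $\bar p=n^{-1}\sum_ip_i$ satisfies $\|\bar p-q\|=o_p(1)$ for a non-random $q$. The individual $p_i$ need not converge.

The role of the last stage is played by the patients who arrive after a stopping time. For $0\le l\le n$ and $j\le J$, put $x_l=1-l/n$ and
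$$H_{lj}=\frac1n\sum_{i\le l}(p_i-c_j),\qquad \hat D_{lj}=\sum_{i\le l}\{H_{ij}(W_i)^2-H_{i-1,j}(W_i)^2\}.$$
Let $\tau$ be the first $l\ge n/2$ at which $\min_j\hat D_{lj}\ge x_l^{3/2}$ or $x_l\le n^{-1/4}$. Let $\hat\jmath$ minimize $\hat D_{\tau j}$, and put $\hat c=c_{\hat\jmath}$. Define
$$f_i=h_{\hat c}\quad(i\le\tau),\qquad f_i(a,w)=\frac{n-h_{\hat c}(a,w)\sum_{l\le\tau}p_l(a|w)}{(n-\tau)\,p_i(a|w)}\quad(i>\tau),$$
$$\hat\mu_a=\frac1n\sum_i\big[\hat m_a(W_i)+I(A_i=a)f_i(a,W_i)\{Y_i-\hat m_a(W_i)\}\big].$$

**Theorem A1.** *If $q\in\overline{\mathcal C}$, $m^*=m$ and (G) holds, then*
$$\sqrt n\{g(\hat\mu_1)-g(\hat\mu_0)-\delta\}=n^{-1/2}\sum_i\psi_q(O_i)+o_p(1)\xrightarrow{d}N(0,V(q)).$$

Multi-stage designs are special cases, so Theorem 3 shows that the width condition is necessary here too.

## Appendix B: Proofs

Throughout, $C$ denotes a constant not depending on $n$. Convergence in $\mathcal H$ means $L_2(Q)$ convergence for both values of $a$. We use four standard facts.

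**(F1)** If $z\in L_1(Q)$, the $b_n$ are uniformly bounded, and $\|b_n\|=o_p(1)$, then $Q|zb_n|=o_p(1)$. This follows by truncating $z$.

**(F2)** (Sudakov–Fernique inequality.) If centered Gaussian vectors satisfy $E(\xi_j-\xi_l)^2\le E(\xi'_j-\xi'_l)^2$ for all $j,l$, then $E\max_j\xi_j\le E\max_j\xi'_j$.

**(F3)** (Gaussian Poincaré inequality.) For a Gaussian vector, $\operatorname{var}(\max_j\xi_j)\le\max_j\operatorname{var}(\xi_j)$.

**(F4)** (Lenglart's inequality.) A sum of martingale differences is $o_p(1)$ if its predictable variation, the sum of the conditional variances, is $o_p(1)$.

### Expansion for non-random weights

Using the same patients and uniform variables, let $A^*_{si}=I\{U_{si}\le q_s(W_{si})\}$, with corresponding observation $O^*_{si}$. Define $f_s^*$ and $X^*_{si}(f)$ by replacing $(p_s,n_s/n,\hat m,O_{si})$ with $(q_s,t_s,m^*,O^*_{si})$. The starred observations are independent. Put
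$$Z_n(f)=\sqrt n\{\hat\mu(f)-\mu\},\qquad Z_n^*(f)=n^{-1/2}\sum_{s,i}\{X^*_{si}(f)-EX^*_{si}(f)\},$$
$$\sigma^2(f)=\sum_st_s\operatorname{var}\{\gamma^\top X^*_{s1}(f)\}.$$
The maps $X_{si}$, $X_{si}^*$ and $Z_n$ are affine in $f$. Hence $\sigma^2(\cdot)$ is convex, and it is continuous by (F1). The central limit theorem gives $\gamma^\top Z_n^*(f)\xrightarrow{d}N(0,\sigma^2(f))$.

**Lemma 1.** *Under a convergent design, the following hold.*

*(a) The maximum of $|Z_n(f)|$ over any $J$ non-random members of $\mathcal H$ is $O_p(\sqrt J)$.*

*(b) If non-random $f^{[n]}\to f$ in $\mathcal H$, then $Z_n(f^{[n]})=Z_n^*(f)+o_p(1)$.*

*(c) $\hat\sigma^2(f)-\sigma^2(f)=o_p(1)$ uniformly over the convex hull of any $2J$ non-random members of $\mathcal H$.*

*Proof.* Component $a$ of $E\{X_{si}(f)\mid\mathcal G_s\}$ is $Q\hat m_a+Q\{p_s(a|\cdot)f_s(a,\cdot)(m_a-\hat m_a)\}$. By (3), these terms average to $\mu_a$. Thus
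$$Z_n(f)=n^{-1/2}\sum_{s,i}\big[X_{si}(f)-E\{X_{si}(f)\mid\mathcal G_s\}\big].\tag{5}$$
The weights $f_s$ are uniformly bounded, so $E\{|Z_n(f)|^2\mid\mathcal G_1\}\le C(1+\sum_a\|\hat m_a\|^2)$. Summing over $J$ functions proves (a).

Let $R_{si}=\sum_a|Y_{si}(a)-m_a^*(W_{si})|$. Direct subtraction shows that $\sup_{f\in\mathcal H}|X_{si}(f)-X^*_{si}(f)|$ is at most
$$\Lambda_{si}=C\sum_a|\hat m_a-m_a^*|(W_{si})+CR_{si}\Big\{I(A_{si}\ne A^*_{si})+\sum_{l\le s}|p_l-q_l|(W_{si})+\sum_l\Big|\frac{n_l}n-t_l\Big|\Big\}.$$
Given $\mathcal G_s$ and the patient's covariates and potential outcomes, the event $A_{si}\ne A_{si}^*$ has probability $|p_s-q_s|(W_{si})$. By (1) and (F1), $E(\Lambda_{s1}^2\mid\mathcal G_s)=o_p(1)$. Then (5) and (F4) give $Z_n(f^{[n]})-Z_n^*(f^{[n]})=o_p(1)$. Also $E|Z_n^*(f^{[n]})-Z_n^*(f)|^2\to0$ by (F1). This proves (b).

For (c), consider the components of $X_{si}^*$ at the $2J$ functions, together with their pairwise products. These are $O(J^2)$ variables with a common integrable envelope $F$. By truncation at level $K$, the expected largest error of their stage $s$ sample means is at most
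$$CKJ/\sqrt n+2E\{FI(F>K)\}.$$
This vanishes on letting $n\to\infty$ and then $K\to\infty$. By the conditional Markov inequality, $n_s^{-1}\sum_i\Lambda_{si}^2=o_p(1)$. The Cauchy–Schwarz inequality therefore transfers the uniform convergence to the unstarred sample moments. Bilinearity of covariances and consistency of $\hat\gamma$ give (c). ∎

### Comparison of $\sigma^2(f)$ with $V(q)$

Write $\xi_s=\gamma^\top X^*_{s1}(f)$ and $\psi_s=\psi_q(O^*_{s1})$. Then $E\psi_s=0$ and $\sum_st_sE\psi_s^2=V(q)$. Conditioning on $W$ gives
$$E(\xi_s\psi_s)=\sum_a\gamma_a^2Q(q_sf_s^*h_qv_a)+\sum_a\gamma_aQ\big[\nu\{m_a^*+q_sf_s^*(m_a-m_a^*)\}\big],$$
where $q_s$, $f_s^*$ and $h_q$ are evaluated at treatment $a$. Since $\sum_st_sq_sf_s^*=1$, we get $\sum_st_sE(\xi_s\psi_s)=V(q)$. Consequently,
$$\sigma^2(f)=V(q)+\sum_st_s\operatorname{var}(\xi_s-\psi_s)\ge V(q).\tag{6}$$

If $m^*=m$ and $f=h_q$, then every $f_s^*$ equals $h_q$, and $\xi_s-\psi_s$ is constant. So $\sigma^2(h_q)=V(q)$ in this case. The differences $\psi_q(O_{si})-\psi_q(O^*_{si})$ are conditionally centered, with conditional variance at most $CQ\{(v_0+v_1)|p_s-q_s|\}$. By (F1) and (F4),
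$$\gamma^\top Z_n^*(h_q)=n^{-1/2}\sum_{s,i}\psi_q(O_{si})+o_p(1)\qquad\text{if }m^*=m.\tag{7}$$

### A Gaussian comparison for martingales

**Lemma 2.** *Let $(W_i,B_i)$ be adapted to a filtration $(\mathcal F_i)$. Suppose $W_i\sim Q$ is independent of $\mathcal F_{i-1}$, and $E(|B_i|^3\mid W_i,\mathcal F_{i-1})\le K^3$. Fix $a$, put $b_j=(h_{c_j}-h_q)(a,\cdot)$, and let*
$$M_n(b)=n^{-1/2}\sum_{i\le n}\big[B_ib(W_i)-E\{B_ib(W_i)\mid\mathcal F_{i-1}\}\big].$$
*If $q\in\overline{\mathcal C}$ and $\omega(\mathcal C,q)=0$, then, for any random $\rho_n=o_p(1)$,*
$$\max\{|M_n(b_j)|:j\le J,\ \|c_j-q\|\le\rho_n\}=o_p(1),$$
*where an empty maximum is zero.*

*Proof.* We use Lindeberg replacement with a smooth maximum, as in Chatterjee (2006) and Chernozhukov et al. (2013). Fix $\rho>0$, and let $\mathcal I=\{j\le J:\|c_j-q\|<\rho\}$. Let $\xi_i$ be the $i$th increment of the vector $(M_n(b_j))_{j\in\mathcal I}$, and let $\Sigma=K^2\{Q(b_jb_l)\}_{j,l\in\mathcal I}$. Applying the moment bound to linear combinations of the $b_j$ gives
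$$E(\xi_i\xi_i^\top\mid\mathcal F_{i-1})\preceq\Sigma/n .$$
Let $\zeta_1,\dots,\zeta_n$ be independent $N(0,\Sigma/n)$ vectors, independent of the data.

The function $\Psi(x)=J^{-1}\log\sum_{j\in\mathcal I}(e^{Jx_j}+e^{-Jx_j})$ is convex, and
$$0\le\Psi(x)-|x|_\infty\le J^{-1}\log(2J).$$
Its third derivative in direction $y$ is $J^2$ times the third central moment of a variable bounded by $|y|_\infty$. It is therefore at most $8J^2|y|_\infty^3$ in absolute value.

Expand $\Psi(S_i+\xi_i)-\Psi(S_i+\zeta_i)$ about $S_i=\sum_{l<i}\xi_l+\sum_{l>i}\zeta_l$. The linear terms have mean zero. The difference of the quadratic terms has non-positive mean, because the Hessian is positive semidefinite. Also $E|\xi_i|_\infty^3+E|\zeta_i|_\infty^3\le CJn^{-3/2}$. Summing over $i$ yields
$$E\max_{j\in\mathcal I}|M_n(b_j)|\le K\,E\max_{j\in\mathcal I}|G(b_j)|+\frac{\log(2J)}J+\frac{CJ^3}{\sqrt n}.$$

Now $|b_j-b_l|\le\kappa^{-2}|c_j-c_l|$ and $\|b_j\|\le\kappa^{-2}\rho$. For any $j_0\in\mathcal I$,
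$$\max_j|G(b_j)|\le|G(b_{j_0})|+\max_jG(b_j)-\min_jG(b_j).$$
By (F2), it follows that
$$\limsup_nE\max_{j\in\mathcal I}|M_n(b_j)|\le K\kappa^{-2}\big[\rho+2\mathcal W(\{c\in\mathcal C:\|c-q\|<\rho\})\big].$$
The right side tends to 0 with $\rho$, and $\rho_n<\rho$ with probability tending to 1. ∎

### Proof of Theorems 1 and 2

Say that a random sequence $\tilde f\in\mathcal H$ *settles at* a non-random $f$ if $\tilde f\to f$ in probability and $Z_n(\tilde f)=Z_n^*(f)+o_p(1)$. Constant sequences settle, by Lemma 1(b).

Take a fixed finite number of settling sequences, and form a convex combination whose coefficients converge in probability to constants. By affinity and the tightness of each $Z_n^*(f)$, this combination settles at the corresponding combination of the limits.

*Analysis of Step 1.* Let $D_j=\|q-c_j\|^2$ and $\Delta=\inf_jD_j$. Conditionally on $\mathcal G_k$, each $\hat D_j$ is an average of bounded independent variables. Hence
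$$\max_{j\le J}\big|\hat D_j-\|\bar p-c_j\|^2\big|=O_p(\sqrt{J/n}).\tag{8}$$
Also $|\|\bar p-c_j\|^2-D_j|\le2\|\bar p-q\|$. It follows that $\max_{j\le J}|\hat D_j-D_j|=o_p(1)$ and $\hat\Delta\xrightarrow{p}\Delta$.

Suppose $q\notin\overline{\mathcal C}$, so that $\Delta>0$. Choose $j_0$ with $D_{j_0}<2\Delta$. With probability tending to 1, $u_{j_0}=1$, and then $\lambda_j=0$ for all $j>j_0$. The first $j_0$ weights converge in probability, because $\phi$ is continuous. Thus $f^{(0)}$ settles.

Suppose instead that $q\in\overline{\mathcal C}$. A positive weight $\lambda_j$ requires $\hat D_j<3\hat\Delta=o_p(1)$. Therefore
$$\rho_n=\max\{\|c_j-q\|:\lambda_j>0\}=o_p(1),$$
and $f^{(0)}\to h_q$ in probability. We show that $f^{(0)}$ settles at $h_q$ under either condition.

Under (G), component $a$ of $X_{si}(h_{c_j})-X_{si}(h_q)$ equals $B_{si}b_j(W_{si})$, where
$$B_{si}=I(A_{si}=a)\{Y_{si}-\hat m_a(W_{si})\}\left\{1-I(s=k)\frac{n\,\bar p(a|W_{si})}{n_k\,p_k(a|W_{si})}\right\}.$$
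Listed in order of enrollment, these variables meet the assumptions of Lemma 2. By (5) and that lemma,
$$|Z_n(f^{(0)})-Z_n(h_q)|\le\max_{j:\lambda_j>0}|Z_n(h_{c_j})-Z_n(h_q)|=o_p(1).$$

Under (R), run Step 1 with the non-random numbers $D_{nj}=\|q^{(n)}-c_j\|^2$ in place of $\hat D_j$. Call the results $u_{nj}$, $\lambda_{nj}$ and $f^{[n]}$. By (8), (R) and $J^6/n\to0$,
$$e_n=\max_{j\le J}|\hat D_j-D_{nj}|=o_p(J^{-5/2}).$$
On the region $y\ge1/J$, the function $\phi(x/y)$ is $J$-Lipschitz in $x$ and $3J$-Lipschitz in $y$. So $|u_j-u_{nj}|\le4Je_n$.

The weights $\lambda_j$ form the law of the first success in independent trials with success probabilities $u_j$. Coupling the two sets of trials gives
$$\sum_j|\lambda_j-\lambda_{nj}|\le2\sum_j|u_j-u_{nj}|\le8J^2e_n=o_p(J^{-1/2}).$$
This implies $f^{[n]}\to h_q$. With Lemma 1(a), it also implies $Z_n(f^{(0)})-Z_n(f^{[n]})=o_p(1)$. Lemma 1(b) now shows that $f^{(0)}$ settles at $h_q$.

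*Analysis of Step 2.* By Lemma 1(c), $\hat\sigma^2_{\min}\xrightarrow{p}\sigma^2_{\min}=\inf_j\sigma^2(h_{r_j})$. By (6), continuity, and density of the $r_j$,
$$0<V(q)\le\sigma^2_{\min}\le\sigma^2(h_q).$$
Choose $j_0\ge1$ with $\sigma^2(h_{r_{j_0}})<(1+2\epsilon/3)\sigma^2_{\min}$. Then $u_{j_0}=1$ with probability tending to 1.

Each candidate up to index $j_0$ settles. By Lemma 1(c), its estimated variance converges to the value of $\sigma^2(\cdot)$ at its limit. The weights therefore converge, and $\hat f$ settles at a convex combination $f^*$ of these limits. Each limit with positive weight has variance less than $(1+\epsilon)\sigma^2_{\min}$. By convexity,
$$V(q)\le\sigma^2(f^*)\le(1+\epsilon)\sigma^2(h_q).$$

The delta method gives $\sqrt n(\hat\delta-\delta)=\gamma^\top Z_n^*(f^*)+o_p(1)$, and Lemma 1(c) gives $\hat\sigma^2(\hat f)\xrightarrow{p}\sigma^2(f^*)$. Since $\sigma^2(h_q)=V(q)$ when $m^*=m$, the conclusions of Theorem 1 follow in all cases.

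Finally, suppose $m^*=m$ and $f^{(0)}$ settles at $h_q$. Then $\hat\sigma^2(f^{(0)})/\hat\sigma_{\min}^2\xrightarrow{p}1$, so $u_0=1$ and $\hat f=f^{(0)}$ with probability tending to 1. Efficiency follows from (7). ∎

### Proof of Proposition 1

Each $\tilde X_{si}$ has conditional mean $\mu$. It differs from its starred version by at most $\Lambda_{si}$, and that version has a square-integrable envelope. The proof of Lemma 1 thus applies with $\tilde X_{si}$ appended.

The argument for (6), applied to a single stage, shows that the limiting stage variances are at least $V(q_s)>0$. Hence the $\hat\eta_s$ converge, and $\hat\delta$ and $\tilde\delta$ are jointly asymptotically normal. Moreover, (4) converges in probability, uniformly in $\alpha$, to the asymptotic variance of $\alpha\hat\delta+(1-\alpha)\tilde\delta$.

This limit is a quadratic in $\alpha$ whose leading coefficient is the asymptotic variance of $\hat\delta-\tilde\delta$. If the coefficient is positive, $\hat\alpha$ converges to the unique minimizer on $[0,1]$, and Slutsky's theorem applies. If it is zero, then $\sqrt n(\hat\delta-\tilde\delta)=o_p(1)$ and the value of $\hat\alpha$ is immaterial. ∎

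### Proof of Theorem 3(a)

Take a version of $q$ in $\mathcal A$. Run all fixed designs on the same patients and uniform variables, so that they share the stage 1 data. Let $O^c_{si}$ and $T_n^c$ be the observations and the estimate under design $c$. Put $L_n(c)=n^{-1/2}\sum_{s,i}\psi_c(O^c_{si})$, and write
$$L_n(c)=L_n(q)+\Xi_n(c)+R_n(c).$$
Here $\Xi_n(c)$ is the stage 1 part of $L_n(c)-L_n(q)$, and $R_n(c)$ is the rest.

The process $R_n$ is independent of stage 1. Both parts are centered, with variances at most $CQ\{(v_0+v_1)|c-q|\}$. By (F1), this bound tends to 0 as $\|c-q\|\to0$.

The finite-dimensional laws of $\Xi_n$ converge to those of a centered Gaussian process $\Xi$. Since $|h_c-h_{c'}|\ge|c-c'|$,
$$E\{\Xi(c)-\Xi(c')\}^2=t_1\sum_a\gamma_a^2Q\big\{p_1(a|\cdot)\,v_a\,(h_c-h_{c'})(a,\cdot)^2\big\}\ge c_*^2\|c-c'\|^2$$
for a constant $c_*>0$. Define
$$\beta=\lim_{\rho\downarrow0}\ \sup_FE\max_{c\in F}\Xi(c),$$
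where $F$ ranges over the finite subsets of $\{c\in\mathcal C:\|c-q\|<\rho\}$. By (F2), $\beta\ge c_*\,\omega(\mathcal C,q)>0$.

Choose nonempty finite sets $F_l\subset\{c\in\mathcal C:\|c-q\|<1/l\}$ with $E\max_{F_l}\Xi\to\beta$. By (F3), the variance of $\max_{F_l}\Xi$ tends to 0. Thus $\max_{F_l}\Xi\xrightarrow{p}\beta$ as $l\to\infty$.

For each fixed $l$, as $n\to\infty$,
$$\max_{F_l}\Xi_n\xrightarrow{d}\max_{F_l}\Xi,\qquad \max_{c\in F_l}\big|\sqrt n(T_n^c-\delta)-L_n(c)\big|\xrightarrow{p}0 .$$
The second statement is efficiency under finitely many fixed designs. We may therefore let $l=l_n\to\infty$ so slowly that the first maximum tends to $\beta$ and the second to 0, both in probability.

Now define the interim rule. After stage 1, select $\hat c\in F_{l_n}$ to maximize $\Xi_n$, and follow the fixed design $\hat c$ thereafter. This is a function of the stage 1 data. The design is convergent because $\|\hat c-q\|<1/l_n$ always.

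The data and realized propensity scores under this design are exactly those of the fixed design $\hat c$. Hence $T_n=T_n^{\hat c}$, and
$$\sqrt n(T_n-\delta)=L_n(q)+\max_{F_{l_n}}\Xi_n+R_n(\hat c)+o_p(1).$$
Conditioning on stage 1 shows that $R_n(\hat c)=o_p(1)$. Since $L_n(q)\xrightarrow{d}N(0,V(q))$, the result follows. ∎

### Proof of Theorem 3(b)

We find a population in $\mathcal N$ at which, along a subsequence, $T_n$ is efficient under every fixed design in $\mathcal C$. The argument adapts the almost-everywhere method of Bahadur (1964).

Choose functions $\chi_j(W,A,Y)$, $j\ge1$, with $|\chi_j|\le2^{-j-1}$. Each is of one of two types under $P$. Type I functions depend on $W$ alone and have mean zero. Type II functions have mean zero given $(W,A)$. We choose them so that each type spans a dense subspace of the square-integrable functions with that property. The propensity score does not matter here, since all members of $\mathcal P$ give equivalent norms.

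For $\theta\in(-1,1)^{\mathbb N}$, define $P_\theta\in\mathcal N$ as follows. Multiply the covariate law by $1+\sum_{\rm I}\theta_j\chi_j$, and the conditional outcome laws by $1+\sum_{\rm II}\theta_j\chi_j$. The score $\dot\ell_j$ for $\theta_j$ is $\chi_j$ divided by the corresponding factor. These scores are bounded.

Multiplication by the appropriate factor turns a function of either type under $P_\theta$ into one of the same type under $P$. It follows that the closed span of the scores contains every $\psi_c$, computed at $P_\theta$.

For $c\in\mathcal C$ and rational $x$, set
$$\pi_n(\theta)=\Big|P_\theta\big[\sqrt n\{T_n^c-\delta(\theta)\}\le x\big]-\Phi\big\{x/V_\theta(c)^{1/2}\big\}\Big|,$$
and let $\pi_n=0$ outside the parameter set. Give the coordinates of $\theta$ independent uniform laws. For the $j$th unit vector $e_j$ and rational $z$, translation and dominated convergence give
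$$\int\pi_n(\theta+zn^{-1/2}e_j)\,d\theta\le\int\pi_n(\theta)\,d\theta\to0 .$$
There are countably many choices of $(c,x,j,z)$. Along one subsequence, all these integrands therefore tend to 0 for almost every $\theta$.

Fix such a $\theta$ and any $c\in\mathcal C$, and write $\Gamma_n=\sqrt n\{T_n^c-\delta(\theta)\}$. Along the subsequence,
$$\Gamma_n\xrightarrow{d}N\big(z\,\partial_j\delta,\,V_\theta(c)\big)\qquad\text{under }P_{\theta+zn^{-1/2}e_j}.\tag{9}$$

Let $S_{nj}=n^{-1/2}\sum_{s,i}\dot\ell_j(O^c_{si})$. By tightness under $P_\theta$, every further subsequence has a subsequence along which $(\Gamma_n,L_n(c),S_{n1},S_{n2},\dots)$ converges in law, say to $(\Gamma,L,S_1,S_2,\dots)$. The variables $L,S_1,S_2,\dots$ are jointly Gaussian. Their covariances are those of $\psi_c,\dot\ell_1,\dot\ell_2,\dots$ for one observation with propensity score $c$. In particular, $L$ lies in the closed span of the $S_j$. Differentiating $\delta(\theta)$ gives $E(LS_j)=\partial_j\delta$.

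The likelihood ratio for the alternative in (9) is $\prod_{s,i}\{1+zn^{-1/2}\dot\ell_j(O_{si}^c)\}$. Its logarithm is $zS_{nj}-z^2ES_j^2/2+o_p(1)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit in (9) is the law of $\Gamma$ tilted by the limiting likelihood ratio. Comparing means gives
$$E\big[\Gamma\exp(zS_j-z^2ES_j^2/2)\big]=z\,\partial_j\delta\qquad\text{for all rational }z.$$

Both $\Gamma$ and $S_j$ are marginally normal, so we may differentiate at $z=0$. This gives $E(\Gamma S_j)=\partial_j\delta$. Thus $\Gamma-L$ is orthogonal to every $S_j$, and hence to $L$. Therefore
$$E(\Gamma-L)^2=E\Gamma^2-EL^2=0 .$$
This proves (2) at $P_\theta$ along the subsequence.

Under $P_\theta$, the conditional variances are at least half of those under $P$. By (F2), the local width changes by at most a constant factor. The proof of (a) now applies along the subsequence. ∎

### Proof of Corollaries 1 and 2

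For Corollary 1, replace $\mathcal C$ by a countable dense subset. By (F2), condition (ii) is the same for every covariate law in $\mathcal M$. If (ii) holds, use the cube-averaging regressions, which are consistent and bounded by 1. Theorems 1 and 2 then give (i) and the final assertion. If (ii) fails, apply Theorem 3(b) to any $P\in\mathcal M$. Since $\mathcal N\subset\mathcal M$, its conclusion rules out (i).

For Corollary 2(a), note that $\mathcal A=\{c_0+b:|b|\le r\}$, where $c_0=t_1p_1+(1-t_1)/2$ and $r=(1-t_1)(1/2-\kappa)$. For disjoint sets $E_1,\dots,E_N$, the functions $c_0+r\sum_l\pm I_{E_l}$ show that
$$\mathcal W(\mathcal A)\ge r\sqrt{2/\pi}\sum_lQ(E_l)^{1/2}.$$
These sums are unbounded unless $Q$ is discrete with summable root masses. The set $q+\rho(\mathcal A-q)$ lies in $\mathcal A$, is within distance less than $\rho$ of $q$, and has width $\rho\mathcal W(\mathcal A)$, for $0<\rho<1$. So unbounded sums give $\omega(\mathcal A,q)=\infty$.

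In the summable case, let $\xi_w=G(I_{\{w\}})/Q(\{w\})^{1/2}$. If $|b|\le1$ and $\|b\|<\rho$, then
$$|G(b)|\le\sum_w\min\{\rho,Q(\{w\})^{1/2}\}\,|\xi_w|.$$
The expectation of the right side tends to 0 with $\rho$, by dominated convergence.

For Corollary 2(b), the Hölder ball has sup-norm metric entropy $O(x^{-d/\alpha})$ at scale $x$. The Gaussian width of a set is at most a constant times the integral of the square root of its entropy, taken up to its diameter. Both results are in Dudley (2014). If $\alpha>d/2$, the width at radius $\rho$ is thus $O(\rho^{1-d/(2\alpha)})$, which tends to 0.

If $\alpha\le d/2$, take a small nonzero smooth function $\varphi$ supported in the open unit cube. The functions
$$\frac12+\sum_{l\in\{0,\dots,N-1\}^d}\pm N^{-\alpha}\varphi(Nw-l)$$
belong to $\mathcal C$ and are within $O(N^{-\alpha})$ of $1/2$. Their width is $\sqrt{2/\pi}\,\|\varphi\|N^{d/2-\alpha}$, which does not tend to 0. Hence $\omega(\mathcal C,1/2)>0$. ∎

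### Proof of Theorem A1

The summands of $\hat D_{lj}$ are bounded by $2/n$, and their conditional means telescope to $\|H_{lj}\|^2$. Doob's inequality, summed over $j$, gives
$$\max_{l\le n,\,j\le J}\big|\hat D_{lj}-\|H_{lj}\|^2\big|=O_p(\sqrt{J/n})=o_p(n^{-1/4}).\tag{10}$$

We have $\|H_{lj}-(\bar p-c_j)\|\le x_l$ and $\min_{j\le J}\|\bar p-c_j\|=o_p(1)$. Hence $\min_j\hat D_{lj}\le x_l^2+o_p(1)$, uniformly in $l$. The function $x^{3/2}-x^2$ is bounded away from zero on $[\eta,1/2]$ for each $\eta>0$. It follows that $x_\tau=o_p(1)$.

With probability tending to 1, the stopping rule was therefore checked and not met at $\tau-1$. On that event,
$$x_\tau\ge n^{-1/4}-1/n,\qquad \hat D_{\tau\hat\jmath}\le(x_\tau+1/n)^{3/2}+2/n .$$
Together with (10), this gives
$$\|H_{\tau\hat\jmath}\|^2=o_p(x_\tau),\qquad \|\hat c-q\|\le\|H_{\tau\hat\jmath}\|+x_\tau+\|\bar p-q\|=o_p(1).\tag{11}$$

By construction, $\sum_ip_i(a|w)f_i(a,w)=n$. Therefore
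$$\sqrt n(\hat\mu_a-\mu_a)=n^{-1/2}\sum_i\{\hat m_a(W_i)-Q\hat m_a\}+n^{-1/2}\sum_i\varepsilon_i(f_i),$$
where
$$\varepsilon_i(f)=I(A_i=a)f(a,W_i)\{Y_i-\hat m_a(W_i)\}-Q\{p_i(a|\cdot)f(a,\cdot)(m_a-\hat m_a)\}.$$

For $i\le\tau$, apply Lemma 2 with $B_i=I(i\le\tau)I(A_i=a)\{Y_i-\hat m_a(W_i)\}$. By (11), replacing $h_{\hat c}$ with $h_q$ changes the normalized sum by $o_p(1)$.

For $i>\tau$, the weights are predictable and satisfy $|f_i|\le C(1+|H_{\tau\hat\jmath}|/x_\tau)$. The martingale $n^{-1/2}\sum_{i>\tau}\{\varepsilon_i(f_i)-\varepsilon_i(h_q)\}$ thus has predictable variation at most
$$C\big(x_\tau+\|H_{\tau\hat\jmath}\|^2/x_\tau\big)=o_p(1).$$
It is negligible by (F4).

With all weights now equal to $h_q$, replacing $\hat m_a$ by $m_a$ changes the expansion by a martingale with predictable variation $O(\|\hat m_a-m_a\|^2)$. This is negligible too, and the delta method gives the stated expansion.

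Finally, the $\psi_q(O_i)$ are martingale differences with bounded conditional third moments. Their average conditional variance is
$$\sum_a\gamma_a^2Q\{\bar p(a|\cdot)h_q(a,\cdot)^2v_a\}+Q\nu^2\xrightarrow{p}V(q).$$
The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) completes the proof. ∎
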